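# What outcome-anchored averages reveal about pulse-oximetry bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal audits of pulse oximetry need a summary of each patient's readings. Zhang et al. (2025) use an exponentially weighted average that ends at ventilation or discharge. Clinicians choose that time while watching the readings, so a racial difference in the average can come from the device or from the timing. We determine when the two can be separated, for i.i.d. readings and an unknown decision rule. If the weights decay at rate $\gamma$ and stays end at rate $\lambda$, the average and the length of stay identify the first $\lfloor\lambda/\gamma\rfloor$ moments of the reading distribution. Any sufficiently small change to a regular reading distribution that preserves these moments can be hidden exactly by a change of timing. We give the corresponding necessary and sufficient condition for every length-of-stay distribution, and deduce when the path-specific effect of the device is identifiable. We also find the minimax rate for every cumulant, including the logarithms at both phase boundaries. The same rates govern how tightly an audit can certify that the effect is negligible.

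## 1 Introduction

Pulse oximeters miss hypoxemia more often in Black patients than in White patients [1]. Zhang et al. [2] measure the consequences for invasive ventilation with the *V-specific direct effect* (VDE), the effect of race $X$ on a decision $Y$ along the path through the oximetry mediator $V$. Their $V$ is an average of a patient's measurements, in which a measurement taken $t$ time units before ventilation or discharge has weight $e^{-\gamma t}$.

The endpoint of this average is part of the decision under audit. Rechecking low readings in one group, for example, changes the distribution of $V$ even when the device is fair. We therefore ask: **can these averages distinguish a biased device from biased timing, and how does the answer depend on $\gamma$?**

Outcome-anchored features are known to be biased [3, 4, 5]. Wald-type identities [6, 7, 8] suggest that the bias might be removed using the length of stay. Neither line of work determines what can be recovered when the stopping rule is unknown (Table 1).

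*Table 1: Closest work on stopped summaries.*

| Study | Setting | Type of result |
|---|---|---|
| [2] | Outcome-anchored exponential average | VDE with the average taken as the mediator |
| [3, 4, 5] | Outcome-dependent features | Bias of standard analyses |
| [6, 7, 8] | Stopped sums and autoregressions | Martingale identities |
| [9] | Known process, independent random time | Minimax rates for the law of the time |
| This paper | Unknown reading law, unknown stopping rule | Exact identification threshold and minimax rates |

Our contributions are as follows.

1. For every length-of-stay distribution, we characterize which features of the reading law are identified (Theorem 1) and when the VDE is identified (Corollary 1).
2. We construct self-normalized estimators of the cumulants and prove matching minimax bounds in all five regimes (Theorem 2). These also give the optimal length of a confidence interval for the VDE when the device is fair (Corollary 2).
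3. For symmetric unimodal noise, we find the exact shortest stays that can conceal a given device bias (Proposition 2).

To our knowledge, the threshold and the rates have not appeared before.

## 2 Preliminaries

**Notation.** For a law $F$ on $[-1,1]$, let $m_k(F)$ and $\kappa_k(F)$ be its $k$th moment and cumulant. For a signed measure $\sigma$, let $\|\sigma\|$ be the total mass of $|\sigma|$. Sample averages are written $\mathbb E_n$. We fix $\gamma>0$ and put
$$\rho\triangleq e^{-\gamma},\qquad b_j(t)\triangleq\sum_{i=0}^{t-1}\rho^{ji}.$$

**Readings and decisions.** We work within one stratum of the covariates $Z$ and upstream mediators $W$ of [2], which we treat as preceding the readings. A *model* is a pair $(F,R)$.

- The readings $\xi_1,\xi_2,\dots$ are equally spaced and i.i.d. with law $F$ on $[-1,1]$. One may think of rescaled discrepancies $\mathrm{SpO}_2-\mathrm{SaO}_2$.
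- After each reading, the *rule* $R$ continues, ventilates ($Y=1$), or discharges ($Y=0$). Its probabilities may depend on all readings so far.

The number of readings $\tau\ge1$ is assumed finite almost surely. Its *survival sequence* is $s_t\triangleq P(\tau>t)$. The summary of [2] is
$$V=S_\tau/b_1(\tau),\qquad S_t\triangleq\rho S_{t-1}+\xi_t,\quad S_0=0.$$
The analyst sees the *record* $(\tau,V,Y)$, or equivalently $(\tau,S_\tau,Y)$. Two models are *equivalent* if their records have the same law. A quantity is *identified* in a class if it agrees on all members with the same law of records. A rule is *Markov* if its probabilities depend only on $(t,S_t)$.

**The path-specific effect.** Group $x\in\{x_0,x_1\}$ has a model $(F_x,R_x)$. The device is *fair* if $F_{x_0}=F_{x_1}$. With the sequence of readings as the mediator, the effect of [2, 10] is
$$\mathrm{VDE}\triangleq\mathbb E_{F_{x_1},R_{x_1}}[Y]-\mathbb E_{F_{x_0},R_{x_1}}[Y].\tag{1}$$
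In the second term, $Y=0$ if the rule never stops. A fair device has $\mathrm{VDE}=0$.

### 2.1 Related work

**Outcome-dependent features.** Sherman et al. [3] and Yuan et al. [4] show that indexing clinical data by the outcome time distorts prediction. Akhmedov [5] studies Cox coefficients for covariates contaminated by follow-up time. These works examine particular analyses. Our lower bounds apply to every analysis of the records.

**Stopped processes.** Our estimators rest on higher-order Wald identities [6, 7] and on the geometric rescaling used for autoregressive martingales by Novikov and Kordzakhia [8]. Lemma 1 is a form of these classical ideas. Belomestny and Schoenmakers [9] study a complementary inverse problem, in which the process is known and the random time is unobserved and independent of it.

**Coupling.** Our constructions stop mass that two processes have in common, as in maximal coupling [11, 12]. Proposition 2 uses the idea of reflection coupling [13]. Those works couple copies of a single process. Our two processes have different transition laws, so a new discrepancy enters at every step. Ernst et al. [14] also couple different processes, but aim to delay their first disagreement.

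## 3 Separating device bias from decision timing

The amount of information in the records is determined by $\gamma$ and the observable sequence $s$.

**Definition 1 (Identification Order).** For $k\ge1$, let
$$\omega_k(s)\triangleq\inf_{t\ge1}\frac{s_t}{\sum_{i=1}^t\rho^{k(t-i)}s_{i-1}}.$$
These numbers lie in $[0,1]$ and are nondecreasing in $k$. Let $K(s)\in\{0,1,\dots,\infty\}$ be the number of indices $k$ with $\omega_k(s)=0$.

If $s_t/s_{t-1}\to e^{-\lambda}$, then $K(s)=\lfloor\lambda/\gamma\rfloor$ (Proposition 1).

**Theorem 1 (Identifiability).** *Fix any survival sequence $s$ and any $k\ge1$.*

*(a) Suppose $(F,R)$ and $(F',R')$ are equivalent with survival sequence $s$, and $F,F'$ share their moments of order below $k$. Then*
$$|m_k(F)-m_k(F')|\le2(1-\rho)^{-k}\,\omega_k(s).$$
*Hence the first $K(s)$ moments are identified. If $K(s)=\infty$, then $F$ is identified.*

*(b) Let $F$ have a density of bounded variation. There is $c=c(F,k,\gamma)>0$ with the following property. Suppose $F'$ shares the moments of $F$ of order below $k$, and*
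$$\|F'-F\|\le c\,\omega_k(s).$$
*Then there are Markov rules $R,R'$ for which $(F,R)$ and $(F',R')$ are equivalent with survival sequence exactly $s$.*

When $K=K(s)$ is finite, take $k=K+1$. Part (b) says that nothing beyond the first $K$ moments is identified near $F$. Together, the two parts show that the largest ambiguity in moment $K+1$ is of exact order $\omega_{K+1}(s)$.

The threshold comes from a comparison of two decay rates. If two reading laws first differ in moment $k$, the average forgets that difference at rate $k\gamma$. Timing can conceal the difference by keeping the discrepant patients under observation until it has been forgotten. This is possible when enough patients have long stays.

For $k<\infty$, let $\mathcal F_k$ be the set of laws whose density on $[-1,1]$ is a polynomial of degree at most $k$ and is at least $1/4$. Let $\mathcal F_\infty$ contain all laws on $[-1,1]$.

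**Corollary 1 (Identifiability of the VDE).** *Let $1\le k\le\infty$, and fix survival sequences $s^{x_0},s^{x_1}$. Consider the populations with these sequences in which $F_{x_0},F_{x_1}\in\mathcal F_k$, $F_{x_0}\ll F_{x_1}$, and $R_{x_1}$ is Markov. The VDE is identified in this class if and only if*
$$\min\{K(s^{x_0}),K(s^{x_1})\}\ge k.$$

Sufficiency holds for any family whose members are determined by their first $k$ moments. The identifying formula is Eq. (7) in the appendix.

### 3.1 Estimating device bias

Define the polynomials
$$Q_k(x;c_1,\dots,c_{k-1})\triangleq\frac{d^k}{dz^k}\Big|_{z=0}\exp\Big(zx-\sum_{j<k}\frac{c_jz^j}{j!}\Big),$$
so that $Q_1=x$ and $Q_2=(x-c_1)^2$. Put
$$Q_{k,t}\triangleq Q_k\big(S_t;\kappa_1b_1(t),\dots,\kappa_{k-1}b_{k-1}(t)\big),\qquad a_k(t)\triangleq\sum_{i=1}^t\rho^{-ki}.$$

**Lemma 1 (Weighted Wald Martingale).** *The process $M_t\triangleq\rho^{-kt}Q_{k,t}-\kappa_ka_k(t)$ is a martingale with $M_0=0$ and $|M_t-M_{t-1}|\le C_{k,\gamma}\,\rho^{-kt}$.*

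**Definition 2 (Self-Normalized Cumulant Estimator).** Given $n$ independent records and $1\le T\le\infty$, define recursively in $k$
$$\hat\kappa_k(T)\triangleq\frac{\mathbb E_n\big[\rho^{-k\tau}\hat Q_{k,\tau}\mathbf 1[\tau\le T]\big]}{\hat a_T},\qquad\hat a_T\triangleq\mathbb E_n[a_k(\tau\wedge T)].$$
Here $\hat Q_{k,\tau}$ uses $\hat\kappa_j(\infty)$ in place of $\kappa_j$ for $j<k$. Each estimate is clipped to the range of that cumulant over laws on $[-1,1]$.

For the mean, the estimator is
$$\hat\kappa_1(\infty)=\frac{\sum_{i=1}^n(e^{\gamma\tau_i}-1)V_i}{\sum_{i=1}^n(e^{\gamma\tau_i}-1)}.\tag{2}$$
After this reweighting, the weight of each raw reading depends only on its time since admission.

Fix $A\ge1$ and $\lambda>0$. Let $\mathcal P$ be the class of all models with $s_t\le Ae^{-\lambda t}$ for every $t$. From here on, constants may depend on $k,\gamma,\lambda,A$.

**Theorem 2 (Minimax Rates).** *For every $k\ge1$ and all large $n$,*
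$$\inf_{\hat\kappa}\sup_{\mathcal P}\mathbb E|\hat\kappa-\kappa_k(F)|\asymp r_k(n)\triangleq\begin{cases}n^{-1/2},&\lambda>2k\gamma,\\ \sqrt{(\log n)/n},&\lambda=2k\gamma,\\ n^{-(1-k\gamma/\lambda)},&k\gamma<\lambda<2k\gamma,\\ (\log\log n)/\log n,&\lambda=k\gamma,\\ 1,&\lambda<k\gamma.\end{cases}$$
*For $\lambda>k\gamma$, the rate is attained by $\hat\kappa_k(\infty)$, which uses neither $A$ nor $\lambda$. For $\lambda=k\gamma$, it is attained by $\hat\kappa_k(\hat T)$, where $\hat T$ minimizes $\hat a_{T+1}/\hat a_T$ over $1\le T\le(\log n)/(4\lambda)$.*

One finding of [2] is that the VDE on ventilation rates is small. The next result gives the precision with which records can support such a conclusion. It allows arbitrary history-dependent rules.

**Corollary 2 (Certifying a Negligible VDE).** *Let $k<\infty$, and observe $n$ records from each group. Consider the populations in which both models lie in $\mathcal P$ and both reading laws lie in $\mathcal F_k$. Among confidence intervals for the VDE with 95% coverage throughout this class, the smallest worst-case expected length over populations with a fair device is of order $r_k(n)$.*

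## 4 Examples

### 4.1 A fair device with a large apparent effect

Let the readings be uniform on $[-1,1]$ in both groups, and let $Y=\mathbf 1[V<0]$. In group $x_1$, the decision follows the first reading. In group $x_0$, a negative first reading is rechecked once before deciding. Then
$$P(V<0\mid x_0)=P(\xi_1<0,\ \rho\xi_1+\xi_2<0)=\tfrac14+\tfrac\rho8.$$
The formula of [2], applied to the average, gives
$$\mathbb E[Y\mid x_1]-\int\mathbb E[Y\mid x_1,v]\,P(dv\mid x_0)=\frac{2-\rho}{8}.$$
This exceeds 12.5 percentage points, although the effect (1) is zero. The edge $X\to V$ here carries the clinician's timing. Estimator (2) consistently recovers the mean reading, zero, in both groups.

### 4.2 Stays with a limiting exit rate

**Proposition 1 (Counting Moments).** *If $s_t>0$ for all $t$ and $s_t/s_{t-1}\to e^{-\lambda}$ with $0\le\lambda<\infty$, then $K(s)=\lfloor\lambda/\gamma\rfloor$. If $s_t=e^{-\lambda t}$, then $\omega_k(s)=(e^{-\lambda}-e^{-k\gamma})_+$.*

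Thus the mean device bias is identified exactly when the half-life of the weights is at least the limiting half-life of a stay. By Theorem 2, root-$n$ estimation over $\mathcal P$ requires it to be more than twice as long. A minimum stay does not change $K(s)$.

A maximum stay gives $K(s)=\infty$, but this offers little protection in finite samples. The lower bounds in Theorem 2 use only stays of length $O(\log n)$.

For the unweighted average ($\gamma=0$), the proof of Theorem 1(a) gives the bound $2\inf_{t\ge1}t^ks_t$. This vanishes for every $k$ when stays have exponential tails. The unweighted average then identifies the entire reading law.

### 4.3 Concealing a fixed shift

For symmetric noise there is an exact answer for shifts of any size. In this subsection only, readings may be unbounded. Let $f$ be an even density that is nonincreasing on $[0,\infty)$, and let $\theta>0$. Let $F'$ and $F$ have densities $f(\cdot-\theta)$ and $f(\cdot+\theta)$. For $y>0$, define
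$$u_1(y)=f(y-\theta)-f(y+\theta),\qquad u_{t+1}(y)=\int_0^\infty\big[f(y-\rho x-\theta)-f(y+\rho x+\theta)\big]u_t(x)\,dx,$$
and put $s_t^*=\int_0^\infty u_t$.

**Proposition 2 (Shortest Concealing Stays).** *Any equivalent models with reading laws $F$ and $F'$ satisfy $s_t\ge s_t^*$ for all $t\ge1$. If $s_t^*\to0$, a single equivalent pair attains equality for every $t$.*

## 5 Discussion

The smoothing parameter of an outcome-anchored average determines which questions about the device the records can answer. With a finite limiting exit rate, every $\gamma>0$ leaves only finitely many moments identified, and the nonparametric VDE is not identified. The threshold depends only on $\gamma$ and the lengths of stay, so it can be examined before any outcome model is fitted.

**Limitations.** Our positive results assume i.i.d., equally spaced readings within a stratum. For the mean, the upper bound in Theorem 2 uses only that $\mathbb E[\xi_t\mid\text{past}]$ is constant. Some restriction on dependence is necessary, because constant trajectories $\xi_t\equiv V$ can reproduce any law of records. Our negative results carry over to every larger class of models. They are worst-case statements over rules, and a particular law of records may reveal more.

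We do not determine the minimax rate for estimating a nonzero VDE. We also have not reanalyzed the ICU data. The text of [2] does not report $\gamma$, so we do not know which regime applies there.

**Broader Impact.** The information loss arises in preprocessing and can be avoided when raw trajectories are available. Audits that must use summaries should retain the length of stay and an unweighted average.

## References

[1] M. W. Sjoding, R. P. Dickson, T. J. Iwashyna, S. E. Gay, T. S. Valley. Racial bias in pulse oximetry measurement. *N. Engl. J. Med.*, 2020.

[2] K. Zhang, Y. Jung, D. Mahajan, K. Shanmugam, S. Joshi. Path-specific effects for pulse-oximetry guided decisions in critical care. *NeurIPS*, 2025. arXiv:2506.12371.

[3] E. Sherman, H. Gurm, U. Balis, S. Owens, J. Wiens. Leveraging clinical time-series data for prediction: a cautionary tale. arXiv:1811.12520.

[4] W. Yuan et al. Temporal bias in case-control design: preventing reliable predictions of the future. *Nat. Commun.*, 2021.

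[5] I. Akhmedov. Least-false Cox coefficients under affine follow-up contamination: exact continuous- and grouped-time benchmarks. arXiv:2609.28872.

[6] A. Wald. On cumulative sums of random variables. *Ann. Math. Statist.*, 1944.

[7] Y. S. Chow, H. Robbins, H. Teicher. Moments of randomly stopped sums. *Ann. Math. Statist.*, 1965.

[8] A. Novikov, N. Kordzakhia. Martingales and first passage times of AR(1) sequences. arXiv:0712.3468.

[9] D. Belomestny, J. Schoenmakers. Statistical Skorohod embedding problem and its generalizations. arXiv:1407.0873.

[10] C. H. Miles, I. Shpitser, P. Kanki, S. Meloni, E. J. Tchetgen Tchetgen. On semiparametric estimation of a path-specific effect in the presence of mediator-outcome confounding. *Biometrika*, 2020.

[11] D. Griffeath. A maximal coupling for Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1975.

[12] J. W. Pitman. On coupling of Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1976.

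[13] T. Lindvall, L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Ann. Probab.*, 1986.

[14] P. A. Ernst, W. S. Kendall, G. O. Roberts, J. S. Rosenthal. MEXIT: maximal un-coupling times for stochastic processes. *Stochastic Process. Appl.*, 2019.

[15] V. M. Zolotarev. *Modern Theory of Summation of Random Variables*. VSP, 1997.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A. Proofs

### A.1 Helper lemmas

Write $\sigma^{[j]}$ for the image of a signed measure $\sigma$ under $u\mapsto\rho^ju$. Let $\Lambda_t$ be the law of the unstopped $S_t$ under $F$, so that $\Lambda_{t+1}=\Lambda_t^{[1]}*F$. For a model, define
$$\alpha_t=P(\tau\ge t,\,S_t\in\cdot),\qquad\nu_t=P(\tau=t,\,S_t\in\cdot),\qquad\beta_t=P(\tau>t,\,S_t\in\cdot).$$
Since $\xi_t$ is independent of the past,
$$\beta_0=\Lambda_0,\qquad\alpha_t=\beta_{t-1}^{[1]}*F,\qquad\beta_t=\alpha_t-\nu_t.\tag{3}$$
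Conversely, any successive choice of measures $0\le\nu_t\le\alpha_t$ is realized by the Markov rule with stopping probability $d\nu_t/d\alpha_t$. In our constructions, $Y=0$ unless stated otherwise.

Primes refer to a second model. Put $G=F'-F$, $\delta_t=\alpha_t'-\alpha_t$, and $\delta_0=0$.

**Lemma 2 (Propagation).** *If $\nu_i=\nu_i'$ for all $i<t$, then*
$$\delta_t=\sum_{i=1}^t(\beta'_{i-1})^{[t-i+1]}*G^{[t-i]}*\Lambda_{t-i}.\tag{4}$$

*Proof.* The hypothesis gives $\beta'_{t-1}-\beta_{t-1}=\delta_{t-1}$. By (3),
$$\delta_t=\delta_{t-1}^{[1]}*F+(\beta'_{t-1})^{[1]}*G.$$
Iterating gives (4). ∎

Part (a) of the next lemma is the Taylor argument familiar from Zolotarev's ideal metrics [15].

**Lemma 3 (Forgetting).**

*(a) Suppose $F$ has a density of bounded variation, and $G$ is a signed measure on $[-1,1]$ that annihilates polynomials of degree below $k$. Then for all $j\ge0$,*
$$\|G^{[j]}*\Lambda_j\|\le C_{F,k,\gamma}\,\rho^{kj}\|G\|.$$

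*(b) Suppose $F$ is uniform on $[-1,1]$ and $g$ is the Legendre polynomial of degree $k$, so that $|g|\le1$ there. If $\xi\sim F$ and $S\sim\Lambda_j$ are independent, then for all $j\ge0$,*
$$\big\|\mathbb E[g(\xi)\mid\rho^j\xi+S]\big\|_{L^2}\le C_{k,\gamma}\,\rho^{kj}.$$

*Proof.* The left sides are at most $\|G\|$ and $1$, respectively. Finitely many values of $j$ can therefore be absorbed into the constants.

(a) Let $p$ be the density of $\Lambda_{k+1}$. It is a convolution of $k+1$ densities of bounded variation. Placing at most one derivative on each of $k$ factors shows that its weak derivatives up to order $k$ lie in $L^1$. Taylor's formula gives
$$\Big\|p(\cdot-a)-\sum_{i<k}\frac{(-a)^i}{i!}p^{(i)}\Big\|_1\le\frac{|a|^k}{k!}\|p^{(k)}\|_1.$$
Set $a=\rho^ju$ and integrate against $G(du)$. The polynomial part vanishes, so
$$\|G^{[j]}*\Lambda_{k+1}\|\le\rho^{kj}\|G\|\,\|p^{(k)}\|_1/k!.$$
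For $j\ge k+1$, the law $\Lambda_j$ is the convolution of $\Lambda_{k+1}$ with a probability measure. This further convolution cannot increase the norm.

(b) Now let $p$ be the density of $\Lambda_{2k+1}$, a convolution of $2k+1$ uniform densities. It is $C^{2k-1}$ and positive inside its support. Near each endpoint it is proportional to the $2k$th power of the distance to that endpoint. Hence
$$I\triangleq\int(p^{(k)})^2/p<\infty,$$
with the convention $0/0=0$.

For $j\ge2k+1$, we may write $S=S^\circ+S^{\circ\circ}$ with independent summands and $S^\circ\sim\Lambda_{2k+1}$. Conditioning also on $S^{\circ\circ}$ can only increase the norm. It therefore suffices to treat $S^\circ$.

Rodrigues' formula gives $g=q^{(k)}$, where $q(u)=(u^2-1)^k/(2^kk!)$. We have $|q|\le1$ on $[-1,1]$, and the derivatives of $q$ of order below $k$ vanish at $\pm1$. With $h=\rho^j$, integration by parts gives
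$$\int_{-1}^1g(u)p(y-hu)\,du=h^k\int_{-1}^1q(u)p^{(k)}(y-hu)\,du.$$
By Cauchy–Schwarz, the squared norm satisfies
$$\frac12\int\frac{\big(\int_{-1}^1g(u)p(y-hu)\,du\big)^2}{\int_{-1}^1p(y-hu)\,du}\,dy\le\frac{h^{2k}}2\int\!\!\int_{-1}^1\frac{p^{(k)}(y-hu)^2}{p(y-hu)}\,du\,dy=h^{2k}I.\qquad∎$$

### A.2 Proof of Theorem 1

(a) Equivalence gives $\nu_i=\nu_i'$ for every $i$. Put $d=m_k(F')-m_k(F)$. Since the lower moments agree,
$$\int(\rho^ju+c)^k\,G(du)=\rho^{kj}d\qquad\text{for every }c\in\mathbb R.$$
The measure $\beta'_{i-1}$ has mass $s_{i-1}$, so (4) yields
$$\int x^k\,\delta_t(dx)=d\sum_{i=1}^t\rho^{k(t-i)}s_{i-1}.\tag{5}$$
Also, $\delta_t=\beta_t'-\beta_t$ has norm at most $2s_t$ and is supported on $|x|\le b_1(t)$. Thus
$$\Big|\int x^k\,\delta_t(dx)\Big|\le2\,b_1(t)^ks_t.\tag{6}$$
Combine (5) and (6), use $b_1(t)\le(1-\rho)^{-1}$, and take the infimum over $t$. This proves the bound. Induction on $k$ identifies the first $K(s)$ moments. Finally, a law on $[-1,1]$ is determined by its moments.

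(b) Take $c=2/C$, with $C$ from Lemma 3(a). We construct $\nu_t=\nu_t'$ of mass $s_{t-1}-s_t$ by induction on $t$. Suppose this has been done at all earlier times. Then $\alpha_t$ and $\alpha_t'$ both have mass $s_{t-1}$. Lemmas 2 and 3(a) and the definition of $\omega_k$ give
$$\|\delta_t\|\le C\|G\|\sum_{i=1}^t\rho^{k(t-i)}s_{i-1}\le2s_t.$$
The common part $\alpha_t\wedge\alpha_t'$ therefore has mass
$$s_{t-1}-\tfrac12\|\delta_t\|\ge s_{t-1}-s_t.$$
Let $\nu_t=\nu_t'$ be the scalar multiple of $\alpha_t\wedge\alpha_t'$ with mass $s_{t-1}-s_t$. It is dominated by both $\alpha_t$ and $\alpha_t'$, which completes the induction. The resulting Markov rules have survival sequence $s$ and give the same law of records. ∎

### A.3 Proof of Corollary 1

**Sufficiency.** Theorem 1(a) identifies both reading laws. Given $F_{x_1}$ and the observed measures $\nu_t$ of group $x_1$, recursion (3) determines every $\alpha_t$. The stopping and ventilation probabilities of $R_{x_1}$ are then, $\alpha_t$-almost everywhere,
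$$h_t=\frac{d\nu_t}{d\alpha_t},\qquad y_t=\frac{dP(\tau=t,\,Y=1,\,S_t\in\cdot\mid x_1)}{d\alpha_t}.$$
Under $(F_{x_0},R_{x_1})$, recursion (3) becomes
$$\tilde\alpha_1=F_{x_0},\qquad\tilde\alpha_{t+1}=\big((1-h_t)\tilde\alpha_t\big)^{[1]}*F_{x_0}.$$
Since $F_{x_0}\ll F_{x_1}$, induction gives $\tilde\alpha_t\ll\alpha_t$. The versions of $h_t$ and $y_t$ therefore do not matter, and
$$\mathrm{VDE}=\mathbb E[Y\mid x_1]-\sum_{t\ge1}\int y_t\,d\tilde\alpha_t.\tag{7}$$

**Necessity.** Choose a group $x$ and a finite $j\le k$ with $\omega_j(s^x)>0$. Let $F$ be uniform and let $F'=(1+\varepsilon g)F$, where $g$ is the Legendre polynomial of degree $j$. For small $\varepsilon\in(0,1/2]$, Theorem 1(b) gives equivalent models $(F,R)$ and $(F',R')$ with survival sequence $s^x$.

Form two populations by assigning one or the other model to group $x$. In both, give the other group the law $F$ and a stopping time independent of the readings, with its prescribed survival sequence.

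Let $t_0$ be the first time with $s^{x_1}_{t_0}<1$. The laws $\Lambda_{t_0}$ and $\Lambda'_{t_0}$ are mutually absolutely continuous. They differ because their $j$th cumulants differ. Put $B=\{d\Lambda'_{t_0}/d\Lambda_{t_0}>1\}$, and in group $x_1$ set $Y=\mathbf 1[\tau=t_0,\,S_\tau\in B]$.

The two populations have the same law of records. The first has a fair device, so its VDE is zero. In the second,
$$|\mathrm{VDE}|=\int_Bh\,d(\Lambda'_{t_0}-\Lambda_{t_0}),$$
where $h$ is the stopping probability of group $x_1$ at time $t_0$. This function is either a positive constant or a positive multiple of $\min(1,d\Lambda_{t_0}/d\Lambda'_{t_0})$. The integral is therefore positive. ∎

### A.4 Proof of Lemma 1

The process $\rho^{-t}S_t=\sum_{i\le t}\rho^{-i}\xi_i$ has independent increments, each of which is bounded. Hence
$$\exp(z\rho^{-t}S_t)\big/\mathbb E\exp(z\rho^{-t}S_t)$$
is a martingale, and so is its $k$th derivative at $z=0$. The cumulants of $S_t$ are $\kappa_jb_j(t)$. That derivative is therefore
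$$\rho^{-kt}\{Q_{k,t}-\kappa_kb_k(t)\}=M_t.$$
The expression in braces is bounded uniformly in $t$ and $F$, which gives the increment bound. ∎

### A.5 Proof of Theorem 2

#### A.5.1 Upper bounds

For $\lambda<k\gamma$, any clipped estimator suffices. Assume $\lambda\ge k\gamma$ and argue by induction on $k$.

Let $\hat s_t=\mathbb E_n\mathbf 1[\tau>t]$. Then
$$\hat a_T=\sum_{i\le T}\rho^{-ki}\hat s_{i-1}\ge\max\big\{1,\ \mathbb E_n[\rho^{-k\tau}\mathbf 1[\tau\le T]]\big\}.$$
Before clipping,
$$\hat a_T\{\hat\kappa_k(T)-\kappa_k\}=\mathbb E_nM_{\tau\wedge T}-\rho^{-kT}\mathbb E_n\big[Q_{k,T}\mathbf 1[\tau>T]\big]+\mathbb E_n\big[\rho^{-k\tau}(\hat Q_{k,\tau}-Q_{k,\tau})\mathbf 1[\tau\le T]\big].$$
The polynomial $Q_k$ is bounded and Lipschitz on the compact set containing its arguments. Consequently,
$$|\hat\kappa_k(T)-\kappa_k|\le|\mathbb E_nM_{\tau\wedge T}|+C\frac{\rho^{-kT}\hat s_T}{\hat a_T}+C\sum_{j<k}|\hat\kappa_j(\infty)-\kappa_j|.\tag{8}$$
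The middle terms in both displays are absent when $T=\infty$. For $j<k$ we have $\lambda>j\gamma$ and $r_j(n)\lesssim r_k(n)$. By induction, the last term in (8) has expectation $O(r_k(n))$.

**Case $\lambda>k\gamma$.** Split the martingale at $N=\lceil(\log n)/\lambda\rceil$. Use orthogonality of increments up to $N$ and the triangle inequality after $N$:
$$\mathbb E|\mathbb E_nM_\tau|\lesssim\Big(\frac1n\sum_{t\le N}e^{(2k\gamma-\lambda)t}\Big)^{1/2}+\sum_{t>N}e^{(k\gamma-\lambda)t}.$$
The second term is $O(n^{-(1-k\gamma/\lambda)})$. The first has order $n^{-1/2}$, $\sqrt{(\log n)/n}$, or $n^{-(1-k\gamma/\lambda)}$, according as $\lambda$ is above, equal to, or below $2k\gamma$. The sum is $O(r_k(n))$ in each case.

**Case $\lambda=k\gamma$.** Put $N=\lfloor(\log n)/(4\lambda)\rfloor$. Doob's inequality gives
$$\mathbb E\max_{T\le N}|\mathbb E_nM_{\tau\wedge T}|\lesssim n^{-1/2}e^{\lambda N}\le n^{-1/4}.$$
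Let
$$z_T=\hat a_{T+1}/\hat a_T-1=\rho^{-k(T+1)}\hat s_T/\hat a_T.$$
Because of clipping, the middle term of (8) may be replaced by $C\min(z_T,1)$. The choice of $\hat T$ gives
$$(1+z_{\hat T})^N\le\hat a_{N+1}/\hat a_1.$$
The right side has expectation $\sum_{t=0}^Ne^{\lambda t}s_t\le A(N+1)$. By Jensen's inequality,
$$\mathbb E\min(z_{\hat T},1)\le\frac{\mathbb E\log(1+z_{\hat T})}{\log2}\le\frac{\log(A(N+1))}{N\log2}\lesssim\frac{\log\log n}{\log n}.$$

#### A.5.2 Lower bounds

Let $F$ be uniform and $F'=(1+\varepsilon g)F$, where $g$ is the Legendre polynomial of degree $k$ and $0<\varepsilon\le1/2$. The moments of order below $k$ agree, so $\kappa_k(F')-\kappa_k(F)$ is a fixed positive multiple of $\varepsilon$.

By Le Cam's two-point method [16], it suffices to take $\varepsilon\asymp r_k(n)$ and find rules such that both models lie in $\mathcal P$ and their record laws satisfy
$$\mathrm{TV}(P^{\otimes n},P'^{\otimes n})\le\tfrac12.\tag{9}$$
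We use the squared Hellinger distance $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is jointly convex and subadditive over products, and it satisfies $\mathrm{TV}^2\le H^2\le\chi^2$. In particular, $H^2(F,F')\le\varepsilon^2$.

**Case $\lambda>2k\gamma$.** Take $\tau\equiv1$ and $\varepsilon=1/(2\sqrt n)$.

**The greedy pair.** For the other cases, stop all common mass at each step: $\nu_t=\nu_t'=\alpha_t\wedge\alpha_t'$. Then $\beta_t'=\delta_t^+$ and $\beta_t=\delta_t^-$ for $t\ge1$. Define
$$D_0=1,\qquad D_t=\|d\delta_t/d\Lambda_t\|_{L^2(\Lambda_t)}\quad(t\ge1).$$
Then $s_t\le\|\delta_t\|\le D_t$ for $t\ge1$. The density $\phi_i=d\beta_i'/d\Lambda_i$ has $L^2(\Lambda_i)$ norm at most $D_i$ for all $i\ge0$.

The $i$th term of (4) has density
$$\varepsilon\,\mathbb E_F[\phi_{i-1}(S_{i-1})g(\xi_i)\mid S_t]$$
with respect to $\Lambda_t$. Write $S_t=\rho^{t-i+1}S_{i-1}+U$. The pair $(\xi_i,U)$ is independent of $S_{i-1}$. Moreover, $U$ is $\rho^{t-i}\xi_i$ plus an independent variable with law $\Lambda_{t-i}$.

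Conditioning on the finer pair $(S_{i-1},U)$ bounds the $L^2$ norm of this density by $\varepsilon D_{i-1}\|\mathbb E[g(\xi_i)\mid U]\|_{L^2}$. Lemma 3(b) gives
$$D_t\le C\varepsilon\sum_{i=1}^t\rho^{k(t-i)}D_{i-1}.$$
The corresponding recursion with equality has solution $C\varepsilon(\rho^k+C\varepsilon)^{t-1}$. Hence, for a constant $C_1\ge1$,
$$D_t\le C_1\varepsilon\exp(-k\gamma t+C_1\varepsilon t),\qquad t\ge1.\tag{10}$$

The greedy pair *truncated at $T$* follows these rules before $T$ and stops everyone at $T$. Its two record laws differ only on $\{\tau=T\}$, where their difference is $\delta_T$.

**Cases $\lambda<2k\gamma$.** Truncate at $T=\lceil(\log n)/\lambda\rceil$, and choose $\varepsilon$ by
$$C_1\varepsilon=\begin{cases}\min(1/2,\ k\gamma-\lambda),&\lambda<k\gamma,\\ (\log T)/(2T),&\lambda=k\gamma,\\ \tfrac14e^{-(\lambda-k\gamma)T},&k\gamma<\lambda<2k\gamma.\end{cases}$$
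In each case $\varepsilon\asymp r_k(n)$, and (10) gives
$$D_t\le\tfrac12e^{-\lambda t}\qquad(1\le t\le T).$$
The second case uses $\log T\le\sqrt T$. The third uses $e^{C_1\varepsilon T}\le2$ for large $n$. Both models therefore lie in $\mathcal P$. Also $\mathrm{TV}(P,P')\le D_T/2\le1/(4n)$, which proves (9).

**Case $\lambda=2k\gamma$.** We spread the remaining discrepancy over many times and mask it at each one. For a small constant $c>0$, put
$$N=\Big\lfloor\frac{\log n}{4\lambda}\Big\rfloor,\qquad\varepsilon=c\sqrt{N/n},\qquad\pi_t=\tfrac12(1-e^{-\lambda})e^{-\lambda t}\quad(N<t\le2N).$$
In each model, randomize at admission. With probability $\pi_t$, stop at the fixed time $t$. With the remaining probability, use that model's greedy rule, truncated at a time drawn uniformly from $\{N+1,\dots,2N\}$. Such a mixture is again a rule.

Since $\varepsilon e^{\lambda N}\to0$, (10) gives, for large $n$,
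$$D_t\le2C_1\varepsilon e^{-\lambda t/2}\le\tfrac12e^{-\lambda t}\qquad(1\le t\le2N).$$
Also $\sum_{i>t}\pi_i\le\frac12e^{-\lambda t}$. Both models therefore lie in $\mathcal P$.

Let $P''$ be the mixture that takes its greedy components from $P'$ and its fixed-time components from $P$. Then $P''$ and $P$ differ only on the events $\{\tau=t\}$ with $N<t\le2N$. On each such event, $|P''-P|\le|\delta_t|/N$ and $P\ge\pi_t\Lambda_t$. Thus
$$H^2(P,P'')\le\sum_{t=N+1}^{2N}\frac{D_t^2}{N^2\pi_t}\lesssim\frac{\varepsilon^2}N.$$
Convexity and data processing give
$$H^2(P'',P')\le\sum_{t=N+1}^{2N}\pi_t\,H^2(F^{\otimes t},F'^{\otimes t})\lesssim\varepsilon^2Ne^{-\lambda N}\lesssim\frac{\varepsilon^2}N.$$
By the triangle inequality, $nH^2(P,P')\lesssim c^2$. This proves (9) for small $c$. ∎

### A.6 Proof of Corollary 2

**Upper bound.** Run $R_{x_1}$ under each of the two reading laws. By the chain rule, the Kullback–Leibler divergence between the histories up to $\tau\wedge T$ is
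$$\mathbb E[\tau\wedge T\mid x_1]\ \mathrm{KL}(F_{x_1}\|F_{x_0}).$$
Apply Pinsker's inequality to $Y\mathbf 1[\tau\le T]$ and let $T\to\infty$. This gives
$$\mathrm{VDE}^2\le\tfrac12\,\mathbb E[\tau\mid x_1]\ \mathrm{KL}(F_{x_1}\|F_{x_0}).$$
Here $\mathbb E[\tau\mid x_1]\le A/(1-e^{-\lambda})$. In $\mathcal F_k$, the divergence is at most four times the squared $L^2$ distance between the densities. Each density is an affine function of its first $k$ moments, and these are polynomials in the first $k$ cumulants. Hence
$$|\mathrm{VDE}|\le C\sum_{j\le k}|\kappa_j(F_{x_1})-\kappa_j(F_{x_0})|.$$
Using the estimators of Theorem 2 in each group, set
$$L=C\sum_{j\le k}|\hat\kappa_j^{x_1}-\hat\kappa_j^{x_0}|+C'r_k(n).$$
For large enough $C'$, Markov's inequality shows that $[-L,L]$ has 95% coverage throughout the class. If the device is fair, then $\mathbb EL\lesssim r_k(n)$.

**Lower bound.** Give group $x_0$ one of the two models of A.5.2, whose reading laws lie in $\mathcal F_k$. Give group $x_1$ uniform readings, $\tau\equiv1$, and $P(Y=1\mid\xi_1)=(1+g(\xi_1))/2$. The first population has a fair device. The second has
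$$\mathrm{VDE}=-\frac\varepsilon2\int g^2\,dF=-\frac{\varepsilon}{2(2k+1)}.$$
By (9), under the first population any interval with 95% coverage contains both this value and zero with probability at least $1-0.05-0.05-0.5=0.4$. Its expected length is therefore at least a constant times $\varepsilon\asymp r_k(n)$. ∎

### A.7 Proof of Proposition 1

Let $J_t=s_t^{-1}\sum_{i=1}^t\rho^{k(t-i)}s_{i-1}$. Then $\omega_k=1/\sup_tJ_t$, and
$$J_0=0,\qquad J_t=\frac{s_{t-1}}{s_t}\,(1+\rho^kJ_{t-1}).$$
If $e^\lambda\rho^k<1$, the coefficient of $J_{t-1}$ is eventually bounded by a constant below one, so $J_t$ is bounded.

If $e^\lambda\rho^k\ge1$ and $J_t$ were bounded, then $\ell=\liminf J_t$ would satisfy $\ell=e^\lambda(1+\rho^k\ell)>\ell$, a contradiction. Thus $\omega_k=0$ exactly when $k\gamma\le\lambda$.

For $s_t=e^{-\lambda t}$, we have $J_t=e^\lambda\sum_{j<t}(e^\lambda\rho^k)^j$. Summing the series gives the stated value of $\omega_k$. ∎

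### A.8 Proof of Proposition 2

Consider the greedy pair, defined by $\nu_t=\nu_t'=\alpha_t\wedge\alpha_t'$. For $y,a>0$ we have $f(y-a)\ge f(y+a)$. By (3) and induction, $\delta_t$ has an odd density equal to $u_t\ge0$ on $(0,\infty)$. Thus $\beta_t'$ has density $u_t$ on the positive half-line, and $\beta_t$ is its reflection. The survival sequence is $s^*$, which proves attainment when $s_t^*\to0$.

For the lower bound, fix $T$ and let $e$ have density $f$. Define backwards
$$\varphi_T=\operatorname{sign},\qquad\varphi_{t-1}(x)=\mathbb E\,\varphi_t\big(\rho x+\theta\operatorname{sign}(x)+e\big).$$
Each $\varphi_t$ is nondecreasing and bounded by one in absolute value. Therefore
$$\mathbb E\,\varphi_t(\rho x-\theta+e)\le\varphi_{t-1}(x)\le\mathbb E\,\varphi_t(\rho x+\theta+e).$$
The left inequality is an equality for $x<0$, and the right one is an equality for $x>0$.

For any equivalent pair, integrate the right inequality against $\beta'_{t-1}$ and the left against $\beta_{t-1}$. By (3),
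$$\int\varphi_t\,d\delta_t\ge\int\varphi_{t-1}\,d\delta_{t-1}\qquad(2\le t\le T).$$
The greedy pair gives equality at every step. All pairs have the same $\delta_1=F'-F$. Hence
$$2s_T\ge\int\operatorname{sign}\,d\delta_T\ge\int\varphi_1\,d\delta_1=2s_T^*.\qquad∎$$
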